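\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\ts}{^{\sf T}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A conditional computational lower bound for smoothing parameter estimation in Tweedie location, scale and shape models with index near one}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized Fellner-Schall method of \cite{wf} approximates marginal likelihood estimation of smoothing parameters for any regular likelihood, and was motivated by Tweedie location, scale and shape models. We construct a correctly specified model of this type in which no polynomial time method approaches the accuracy of exact marginal likelihood, assuming hardness of the continuous learning with errors problem. That assumption follows from the worst case quantum hardness of standard lattice problems. The mean and the index $p$ are known, and the log scale is linear in $q$ Gaussian covariates, with a ridge penalty $\lambda$. The baseline scale $\phi_0$ and the ratio $(p-1)/\phi_0$ are inverse powers of $q$. For $q\le\lambda\le\phi_0^{-2}$, and sample sizes $n$ polynomially above $q$ and polynomially below $(p-1)/\phi_0^3$, we show that: (i) exact marginal likelihood estimates $\lambda$ with relative error $O_p(q^{-1/2})$; (ii) under the assumption, the best polynomial time relative error for $1/\lambda$ has order $(1+\lambda/n)q^{-1/2}$, which can be worse by any given power of $q$; (iii) under the assumption, the best polynomial time squared error for the coefficients, given $\lambda$, is asymptotically $q/(\lambda+n/2)$, polynomially more than that of the penalized likelihood maximizer. Moment estimators attain both bounds. We also show that, for each fixed $p\in(1,7/6]$, maximizing the penalized likelihood is NP-hard for worst case data.
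\end{abstract}

\section{Introduction}

This paper asks how closely a practical algorithm can approach marginal likelihood estimation of smoothing parameters. \cite{wf} extended the Fellner-Schall update to regular log likelihoods $l$, using two derivatives of $l$ where \cite{wps} use up to four. For a penalty $\lambda\|\beta\|^2/2$ their update is
$$
\lambda^*=\text{tr}\{(H+\lambda I)^{-1}H\}/\|\hat\beta_\lambda\|^2,
$$
where $\hat\beta_\lambda$ maximizes the penalized likelihood and $H$ is the negative Hessian of $l$ there. \cite{krause} have since given a version needing only gradients. These methods depart from exact marginal likelihood in up to three ways. Firstly, they seek $\hat\beta_\lambda$ by local search. Secondly, they use a Laplace approximation. Thirdly, the Fellner-Schall updates ignore the dependence of $H$ on $\lambda$. One might hope that a more elaborate algorithm could recover any accuracy so lost, at least when the model is correct. We show that, under a standard assumption from lattice cryptography, this is impossible in polynomial time within the family that motivated Wood and Fasiolo: Tweedie models whose scale depends on covariates.

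The reason is that a Tweedie variable with index $p$ near 1 is a Poisson sum of nearly equal jumps, whose size is set by the scale parameter. Its density is therefore a comb of narrow teeth under a smooth envelope. The envelope says a little about the scale and the positions of the teeth say far more. But to use the teeth we must find out which one each observation belongs to, and when the scale depends on many coefficients this is a lattice decoding problem.

\cite{ds} describe the multimodality of the density, and the spurious likelihood maxima that it produces for rounded data. Scale regression for Tweedie data is developed in \cite{sj}. The hardness assumption is due to \cite{brst}, who applied it to Gaussian mixtures, and \cite{szb} applied it to regression with a periodic mean function. \cite{dgklp} use comb-like additive noise to obtain statistical query lower bounds for contaminated linear regression. In those results the mixture, mean function or noise is chosen for its periodicity. Here the family is a standard exponential dispersion model with a log link, and the limits on polynomial time estimation turn out to be sharp. We know of no earlier computational lower bound for Tweedie regression.

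To be specific, fix constants $a>1/2$, $b>0$ and $c>1$, let $q\to\infty$, and take $n=\lceil q^c\rceil$ conditionally independent observations
\begin{equation}
y_i\sim\text{Tweedie}(\mu=1,\phi_i,p),\qquad \phi_i=q^{-a}\exp(o_i+x_i\ts\beta),\qquad p=1+q^{-a-b}. \label{model}
\end{equation}
Thus $\E y_i=1$ and $\text{var}(y_i)=\phi_i$. The offsets $o_i\sim N(0,1)$ and covariates $x_i\sim N(0,I_q)$ are independent and observed. The coefficients are drawn independently from the prior corresponding to the penalty,
$$
\beta\sim N(0,I_q/\lambda),\qquad q\le\lambda\le q^{2a}.
$$
Only $\beta$ and $\lambda$ are unknown. All these conditions are understood whenever we refer to model (\ref{model}). For $c<2a-b$ the main results are as follows, where optimality in the second row is subject to Assumption 1 of section \ref{sec.hard}.
\begin{center}
\begin{tabular}{lcc}
 & error in $1/\lambda$ & squared error in $\beta$, given $\lambda$\\ \hline
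exact likelihood & $O_p(\lambda^{-1}q^{-1/2})$ & at most $q^{-2a-b}\log^2q$\\
best in polynomial time & order $(\lambda^{-1}+n^{-1})q^{-1/2}$ & $\{1+o_p(1)\}\,q/(\lambda+n/2)$
\end{tabular}
\end{center}
For example, take $a=5$, $b=1$ and $n=q^2$. Exact marginal likelihood estimates $\lambda$ with relative error $O_p(q^{-1/2})$, while under the assumption no polynomial time method can tell $\lambda=q^3$ from $\lambda=q^{10}$. The lower bounds allow full access to the data, so higher derivatives, restarts and simulation do not evade them.

We first show that the exact likelihood extracts the information in the teeth. We then show that a polynomial time method can do no better than it could with Gaussian data, compute the resulting bounds, and match them with moment estimators. We also show that the coefficient bound fails for $c>2a+1$, so the restriction on $n$ cannot be dropped. Finally we give two examples that do not need a small scale parameter.

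\section{Why the exact marginal likelihood works}

Write $\epsilon=p-1\le1/2$ and $\alpha=(2-p)/(p-1)$, so that $1+\alpha=1/\epsilon$. A Tweedie variable is $y=\mu G/(\alpha\Lambda)$, where $N$ is Poisson with mean $\Lambda=\mu^{2-p}/\{(2-p)\phi\}$, and given $N$ the variable $G$ is gamma with shape $N\alpha$ and unit scale ($G=0$ if $N=0$). Define
$$
d(y)=2\int_\mu^y\frac{y-t}{t^p}\,{\rm d}t,\qquad v=\frac{y^{2-p}}{(2-p)\phi},\qquad D(j,v)=j\log(j/v)-j+v .
$$
Here $d$ is the deviance, and $D(j,v)\ge(\sqrt j-\sqrt v)^2$. Since $v^{1+\alpha}=\Lambda(G/\alpha)^\alpha$ and $d(y)/(2\phi)=\Lambda+G-v/\epsilon$,
\begin{equation}
D(N,\Lambda)+D(N\alpha,G)=d(y)/(2\phi)+D(N,v)/\epsilon. \label{ident}
\end{equation}
Applying Stirling's formula to the Poisson and gamma densities, the density at $y>0$ is therefore
\begin{equation}
f(y;\phi)=\frac{\sqrt\alpha}{2\pi y}\,e^{-d(y)/(2\phi)}\,\Theta(v),\qquad \Theta(v)=\sum_{j\ge1}e^{-D(j,v)/\epsilon-s_j}. \label{dens}
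\end{equation}
The Stirling remainders $s_j$ decrease with $j$ and satisfy $0<s_j<1/(6j)$. The $j$th term corresponds to $N=j$, and is a tooth at $v=j$ of width about $\sqrt{\epsilon j}$. The envelope is the saddlepoint density, or extended quasi-likelihood of \cite{np}:
\begin{equation}
f_0(y;\phi)=(2\pi\phi y^p)^{-1/2}e^{-d(y)/(2\phi)},\qquad f=f_0\,\Theta(v)/\sqrt{2\pi\epsilon v}. \label{sad}
\end{equation}

We need two inequalities. By Chernoff's bound each term on the left of (\ref{ident}) exceeds $u$ with probability at most $2e^{-u}$, so
\begin{equation}
P\{d(y)/(2\phi)+D(N,v)/\epsilon>u\}\le4e^{-u/2}. \label{tail}
\end{equation}
Also, the sum of a unimodal function over consecutive integers is at most its largest term plus its integral. Bounding the integral by means of $D(j,v)\ge(\sqrt j-\sqrt v)^2$ gives
\begin{equation}
\Theta(v)\le\max_{j\ge1}e^{-D(j,v)/\epsilon}+2\sqrt{\pi\epsilon v}+2\epsilon. \label{theta}
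\end{equation}

Now return to model (\ref{model}). Let $\phi_i(\gamma)$ and $v_i(\gamma)$ be the values of $\phi_i$ and $v_i$ computed with a trial vector $\gamma$ in place of the true $\beta$. Call a quantity {\em negligible} if it is smaller than every inverse power of $q$. Put $L=(\log q)^{3/4}$, so that $e^{CL}=q^{o(1)}$ and $e^{-L^2/C}$ is negligible for each constant $C>0$. By (\ref{tail}) and Gaussian tail bounds, outside an event of negligible probability we have $\|\beta\|\le2$ and, for every $i$,
\begin{equation}
\|x_i\|\le2\sqrt q,\quad |o_i+x_i\ts\beta|\le L,\quad \tfrac12\le y_i\le2,\quad v_i=q^{a+o(1)},\quad |v_i-N_i|\le q^{-b/2+o(1)}. \label{typ}
\end{equation}
So the true coefficients put every $v_i$ close to an integer. The following result holds because no other coefficients, apart from very near neighbours of the truth, do this for even a quarter of the data. Let $\pi_\lambda$ denote the prior density.

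\begin{theorem}\label{t.exact}
In model (\ref{model}), let $\hat\lambda$ be a global maximizer over $\lambda'>0$ of $\int e^{l(\gamma)}\pi_{\lambda'}(\gamma)\,{\rm d}\gamma$. Then $\hat\lambda$ exists with probability tending to one, and $\hat\lambda/\lambda=1+O_p(q^{-1/2})$. With probability tending to one, every global maximizer $\hat\beta$ of the penalized likelihood, with smoothing parameter $\lambda$ or $\hat\lambda$, satisfies $\|\hat\beta-\beta\|\le q^{-a-b/2}\log q$.
\end{theorem}

\begin{proof}
Condition on $\beta$, with $\|\beta\|\le2$. Let $\omega=q^{-a-b/2}$, and let $\cal B$ be the ball of radius $\omega\log q$ about $\beta$. On the event (\ref{typ}) we may drop a term free of $\gamma$ and take
$$
l(\gamma)=\sum_i\log F_i(\gamma),\qquad F_i(\gamma)=e^{-d(y_i)/\{2\phi_i(\gamma)\}}\,\Theta\{v_i(\gamma)\}.
$$
We show that for a sufficiently large constant $C$, with probability tending to one,
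\begin{equation}
l(\gamma)\ge-10n\ \text{ if }\|\gamma-\beta\|\le q^{-C},\qquad l(\gamma)\le-20n\ \text{ if }\gamma\notin{\cal B}. \label{sep}
\end{equation}

For the first inequality keep only the term $j=N_i$ in $\Theta$. This gives $\log F_i\ge-E_i-1/6$, where $E_i(\gamma)=d(y_i)/\{2\phi_i(\gamma)\}+D\{N_i,v_i(\gamma)\}/\epsilon$. By (\ref{tail}) the $E_i(\beta)$ have mean at most 8 and bounded variance, so their sum is at most $9n$ with probability tending to one. By (\ref{typ}) the gradients of the $E_i$ are polynomially bounded within distance $1/q$ of $\beta$. The first inequality follows.

For the second, $y_i\in[1/2,2]$ implies $d(y_i)\ge(y_i-1)^2/4$ and $v_i(\gamma)\le4/\phi_i(\gamma)$. Use (\ref{theta}), and maximize the contribution of its last two terms over $\phi_i(\gamma)$, to get $F_i(\gamma)\le A_i(\gamma)+B_i$, where
$$
A_i(\gamma)=e^{-d(y_i)/\{2\phi_i(\gamma)\}}\max_j e^{-D\{j,v_i(\gamma)\}/\epsilon}\le1,\qquad B_i=11\sqrt\epsilon/|y_i-1| .
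$$
When $|o_i+x_i\ts\beta|\le L$, (\ref{dens}) and (\ref{theta}) bound the density of $y_i$ on $[1/2,2]$ by $\epsilon^{-1/2}$. So the probability that observation $i$ satisfies (\ref{typ}) and has $B_i>u$ is at most $22/u$. Hence $\sum_i\log(1+B_i)\le C_0n$ with probability tending to one, for an absolute constant $C_0$.

Fix a large constant $K$. Given the covariates, $(y_i-1)/\sqrt{\phi_i}$ is asymptotically standard normal, its $r$th cumulant being $O(\phi_i^{r/2-1})$. So with probability tending to one at most $n/4$ observations have $(y_i-1)^2<q^{-a}/K$. For each of the others $B_i\le11\sqrt Kq^{-b/2}$. For these observations, $A_i(\gamma)\ge e^{-K}$ implies both that $v_i(\gamma)\le32K^2q^a$ and that $|\sqrt{v_i(\gamma)}-\sqrt j|\le\sqrt{K\epsilon}$ for some $j\ge1$. It therefore implies that $\log v_i(\gamma)$ lies in
$$
{\cal S}=\bigcup_{1\le j\le J}\left[\log j-3\sqrt{K\epsilon/j},\ \log j+3\sqrt{K\epsilon/j}\right],\qquad J=\lceil33K^2q^a\rceil .
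$$

We claim that $P\{\log v_i(\gamma)\in{\cal S}\}\to0$ uniformly over $\gamma\notin\cal B$. Put $h=\gamma-\beta$, so that $\log v_i(\gamma)=\log v_i-x_i\ts h$. Given $o_i+x_i\ts\beta$ and $y_i>0$, this is normal with variance at least $\|h\|^2/(1+\|\beta\|^2)\ge\|h\|^2/5$. If $\|h\|\ge1$ the claim follows because $\cal S$ has total length $O(\sqrt{\epsilon J})=O(q^{-b/2})$. If $\|h\|<1$ then $v_i(\gamma)\ge q^a/\log q$ with probability $1-o(1)$. The intervals corresponding to that range have length $O(\omega\sqrt{\log q})$ and centres at least $1/J$ apart. The sum of a unimodal density over points $1/J$ or more apart is at most its maximum plus $J$. These intervals therefore have probability $O\{\omega\sqrt{\log q}\,(\|h\|^{-1}+J)\}=o(1)$, as claimed.

The set of $i$ with $\log v_i(\gamma)\in\cal S$ is determined by the signs of $2nJ$ affine functions of $\gamma\in\mathbb R^q$, so it takes at most $\exp\{O(q\log q)\}$ values. By the inequality of \cite{vc}, the probability that the empirical frequency of this event differs from its expectation by more than $1/8$, for any $\gamma$, is at most $\exp\{O(q\log q)-n/512\}\to0$. So with probability tending to one, simultaneously for all $\gamma\notin\cal B$, at least $n/2$ observations have $F_i(\gamma)\le2e^{-K}$. Then $l(\gamma)\le C_0n-(K-1)n/2$, and a large $K$ completes the proof of (\ref{sep}).

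Let $M(\lambda')$ be the marginal likelihood and $M_0(\lambda')$ the contribution to it from $\cal B$. The smaller ball in (\ref{sep}) has prior mass $\exp\{-O_p(q\log q)\}$. So, with probability tending to one, $M_0(\lambda)\ge e^{-11n}$, while $M(\lambda')-M_0(\lambda')\le e^{-20n}$ for all $\lambda'$. If $M(\lambda')\ge M(\lambda)$ then $M_0(\lambda')\ge M_0(\lambda)/2$, and so $\pi_{\lambda'}(\gamma)\ge\pi_\lambda(\gamma)/2$ for some $\gamma\in\cal B$. Since $\sqrt\lambda\,\omega\log q\to0$, we have $\lambda\|\gamma\|^2=q+O_p(\sqrt q)$ uniformly on $\cal B$. With $r=\lambda'/\lambda$ this gives
$$
q(r-1-\log r)\le2\log2+O_p(\sqrt q)\,|r-1|,
$$
which forces $r=1+O_p(q^{-1/2})$. This proves the claims about $\hat\lambda$. For either smoothing parameter the penalty at $\beta$ is $O_p(q)=o_p(n)$, so (\ref{sep}) puts $\hat\beta$ in $\cal B$.
\end{proof}

\section{Why polynomial time methods cannot match it \label{sec.hard}}

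We compare (\ref{model}) with the {\em Gaussian model}, which has the same $\beta$, $o_i$ and $x_i$, but responses $r_i\sim N(0,\phi_i)$. Its responses can be disguised as Tweedie responses without knowing $\beta$. For $|r|\le1$ let $Y(r)$ solve $\text{sign}(y-1)\sqrt{d(y)}=r$, and put $W(r)=Y'(r)Y(r)^{-p/2}$. Replace $r_i$ by $y_i=Y(\pm|r_i|)$, choosing the sign with probability proportional to $W(\pm|r_i|)$, or by $y_i=0$ if $|r_i|>1$. The function $W$ is smooth, uniformly in $p\le3/2$, and $W(0)=1$. So the density of the result at $y=Y(r)$ is
\begin{equation}
g(y;\phi)=f_0(y;\phi)\,\frac{2}{W(r)+W(-r)}=f_0(y;\phi)\,[1+O\{d(y)\}]. \label{gdens}
\end{equation}
This is the Tweedie envelope without the teeth. Write $P_T$ for probability under (\ref{model}), and $P_G$ for probability under the disguised Gaussian model. To show that an efficient algorithm cannot notice the difference we need one assumption.

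\medskip
\noindent{\bf Assumption 1}: Let $w$ be uniform on the unit sphere in $\mathbb R^k$, and let $u\sim N(0,I_k)$. A {\em structured} sample is a pair $(u,z)$ with $z=\sqrt k\,u\ts w+e \pmod 1$, where $e\sim N(0,k^{-2C})$ is independent and the same $w$ is used for all samples. A {\em null} sample has $z$ uniform on $[0,1)$, independently of $u$. For each constant $C>0$, any polynomial time algorithm with access to independent samples has acceptance probabilities in the two cases that differ by $o(1)$ as $k\to\infty$.

\medskip
\noindent This is hardness of continuous learning with errors. \citet[Theorem 1.1]{brst} prove that a polynomial time algorithm distinguishing the two cases would give a polynomial time quantum algorithm approximating the lattice problems GapSVP and SIVP to within polynomial factors, on every $k$ dimensional lattice. Their theorem requires a frequency parameter of at least $2\sqrt k$ and a noise parameter in $(0,1)$, with polynomially bounded ratio. In their normalization ours are $\sqrt{2\pi k}$ and $\sqrt{2\pi}k^{-C}$. \cite{gvv} also give a classical reduction from ordinary learning with errors. We adopt the usual conventions: algorithms may be randomized, may use polynomial length advice depending only on the dimension, and represent real numbers to polynomially many bits.

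The idea of the next proof is that a structured sample reveals, modulo 1, how far a small hidden change in $\beta$ would move $v$. That is enough to insert the teeth by rejection sampling, a device used by \cite{brst} to obtain their Gaussian mixtures. The extra difficulty here is that the movement is proportional to $v$, which itself depends on the response and covariates.

\begin{theorem}\label{t.transfer}
In model (\ref{model}), suppose that $c<2a-b$ and that Assumption 1 holds. Then the acceptance probabilities of any polynomial time test under $P_T$ and $P_G$ differ by $o(1)$. For any polynomial time estimator $\tilde\beta$, and any sequence $\tau\ge0$,
$$
P_T(\|\tilde\beta-\beta\|\le\tau)\le P_G(\|\tilde\beta-\beta\|\le\tau+q^{1/4-a})+o(1).
$$
\end{theorem}

\begin{proof}
Choose $0<\kappa<1/8$ with $c+8\kappa<2a-b$, and $C$ with $2C\kappa>b+3\kappa$. Put $k=\lceil q^\kappa\rceil$ and $\delta=q^{2\kappa-a}$. Let
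$$
\Psi(z;\sigma^2)=\sum_{j\in\mathbb Z}(2\pi\sigma^2)^{-1/2}e^{-(z-j)^2/(2\sigma^2)}\le1+1/\sigma
$$
be the wrapped normal density.

{\em The construction.} We are given samples as in Assumption 1. Draw $\beta'\sim N(0,I_q/\lambda)$, and a uniformly random $q\times k$ matrix $U$ with orthonormal columns orthogonal to $\beta'$. We may suppose that $\|\beta'\|\le2$. Repeat the following trial until $n$ triples $(o,x,y)$ have been accepted.
\begin{enumerate}
\item Draw $o\sim N(0,1)$ and $x_\perp\sim N(0,I-UU\ts)$. Put $\phi'=q^{-a}\exp(o+x_\perp\ts\beta')$, draw $y$ from $g(\cdot\,;\phi')$, and put $v'=y^{2-p}/\{(2-p)\phi'\}$. Let $\cal R$ be the event that $|o+x_\perp\ts\beta'|\le L$ and $d(y)\le L^2\phi'$. If $\cal R$ fails, add an independent $N(0,UU\ts)$ vector to $x_\perp$ to form $x$, accept with probability $q^{-b}$, and end the trial.
\item Otherwise put $\rho=v'\delta/\sqrt k$ and $m=\lceil\rho^2\rceil$. Add together $m$ fresh samples to get $(u,z)$, and keep the sum with probability $\exp\{-\|u\|^2(\rho^{-2}-m^{-1})/2\}$, repeating until one is kept. Set $x=x_\perp+Uu/\rho$.
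\item Accept with probability $q^{-b}\,\Psi(v'-z;\ \epsilon v'-mk^{-2C})$.
\end{enumerate}
On $\cal R$ we have $v'=q^{a+o(1)}$, so $\rho^2=q^{3\kappa+o(1)}\ge k$. Each attempt in step 2 then succeeds with probability $(\rho^2/m)^{k/2}\ge e^{-1/2}$, and the $u$ that is kept is exactly $N(0,\rho^2I_k)$. Also $mk^{-2C}=o(\epsilon v')$ and $\epsilon v'=q^{-b+o(1)}$, so the probability in step 3 is at most 1 for large $q$. Because $x\ts\beta'=x_\perp\ts\beta'$, the triple proposed in each trial has exactly the law of the disguised Gaussian model with coefficients $\beta'$.

{\em Null samples.} Here $z$ is uniform and independent of the proposal, which is therefore accepted with probability $q^{-b}$ whatever its value. So $\beta'$ and the accepted data have law $P_G$.

{\em Structured samples.} Put $\beta=\beta'+\delta Uw$ and $t=x\ts(\beta-\beta')$. In step 2, $z=v't+e\pmod1$ with an independent $e\sim N(0,mk^{-2C})$. Average over $e$, and omit the standard normal density of $(o,x)$ from the notation. An accepted triple then has density proportional to
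$$
\tilde f=g(y;\phi')\,\Psi\{v'(1-t);\epsilon v'\}\ \text{ on }{\cal R},\qquad \tilde f=g(y;\phi')\ \text{ elsewhere}.
$$
We compare this with the Tweedie density $f=f(y;\phi)$ at $\beta$, for which $\phi=\phi'e^t$ and $v=v'e^{-t}$. Put $\sigma=\sqrt{\epsilon v}$, and let $\Delta$ stand for any bound of the form $q^{-a+b/2+4\kappa+o(1)}$. By the choice of $\kappa$, $n\Delta^2\to0$. On ${\cal R}'={\cal R}\cap\{|t|\le L\delta\}$,
\begin{equation}
\sigma=q^{-b/2+o(1)},\qquad |v'(1-t)-v|\le v't^2\le\sigma\Delta. \label{shift}
\end{equation}

Let $\cal G$ be the part of ${\cal R}'$ on which the integer $j$ nearest to $v$ has $|j-v|\le L\sigma$. There the $j$th term of $\Theta(v)$ is at least $e^{-L^2}$. Every other $j'$ has $D(j',v)/\epsilon\ge|j'-v|/(10\sigma^2)$, so the other terms are negligible relative to the $j$th. The same holds for $\Psi$. For the $j$th terms, Taylor's theorem and (\ref{shift}) give
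\begin{align*}
D(j,v)/\epsilon+s_j&=(j-v)^2/(2\sigma^2)+O(L^3/v),\\
\{j-v'(1-t)\}^2/(2\epsilon v')&=(j-v)^2/(2\sigma^2)+O(L\Delta+L^2|t|).
\end{align*}
By (\ref{gdens}), $g(y;\phi')=f_0(y;\phi)\{1+O(L^2|t|+L^2\phi')\}$. Hence (\ref{sad}) shows that $|\tilde f/f-1|\le\Delta$ on $\cal G$.

Both $\tilde f$ and $f$ give negligible mass to the complement of $\cal G$. For $\tilde f$, we have $\tilde f\le q^bg$ everywhere, and the proposal falls outside ${\cal R}'$ with probability $O(e^{-L^2/10})$. On ${\cal R}'\setminus{\cal G}$, (\ref{shift}) gives $\tilde f\le q^be^{-L^2/8}g$. For $f$, use the same Gaussian tails for $(o,x)$, together with (\ref{tail}) at $u=L^2/10$. Outside those exceptional events $d(y)\le L^2\phi/5\le L^2\phi'$ and $|\sqrt N-\sqrt v|\le L\sqrt{\epsilon/10}$, so that $|N-v|\le L\sigma$.

It follows that the $L^2$ distance between $\tilde f^{1/2}$ and $f^{1/2}$ is at most $\Delta$. In particular $\tilde f$ has mass $1+o(1)$, and normalizing it at most doubles the distance. Squared Hellinger distance is subadditive over independent observations. So, given $\beta'$, $U$ and $w$, the accepted data are within total variation distance $O(\sqrt n\Delta)=o(1)$ of Tweedie data with coefficients $\beta$.

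The vector $\beta$ is spherically symmetric, and $\lambda\|\beta\|^2$ is a $\chi^2_q$ variable shifted by $\lambda\delta^2\le q^{4\kappa}=o(\sqrt q)$. The $\chi^2_q$ density is unimodal with maximum $O(q^{-1/2})$, so the law of $\beta$ is within $o(1)$ of the prior. Thus $\beta$ and the accepted data have a joint law within $o(1)$ of $P_T$.

{\em Conclusion.} In both cases a trial succeeds with probability $q^{-b}\{1+o(1)\}$, so the construction can be stopped after polynomial time with negligible effect. Applying a test to its output, Assumption 1 gives the first claim. For the second, test whether $\|\tilde\beta-\beta'\|\le\tau+q^{1/4-a}$. This can be computed because $\beta'$ is known. In the structured case it is implied by $\|\tilde\beta-\beta\|\le\tau$, since $\delta\le q^{1/4-a}$.
\end{proof}

Statistical lower bounds for the Gaussian model now become computational lower bounds for the Tweedie model. Part (a) below is a high probability form of the van Trees inequality \citep[see][]{gl}.

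\begin{theorem}\label{t.lower}
In model (\ref{model}), suppose that $c<2a-b$ and that Assumption 1 holds.

(a) For every polynomial time estimator $\tilde\beta$, even one that is given $\lambda$, and every fixed $\eta\in(0,1)$,
$$
P_T\left\{\|\tilde\beta-\beta\|\le(1-\eta)\sqrt{q/(\lambda+n/2)}\right\}\to0 .
$$

(b) If $\lambda,\lambda'\in[q,q^{2a}]$ and $|1/\lambda-1/\lambda'|=o\{(1/\lambda+1/n)q^{-1/2}\}$, then the acceptance probabilities of any polynomial time test under $\lambda$ and $\lambda'$ differ by $o(1)$.
\end{theorem}

\begin{proof}
Put ${\cal I}=\lambda+n/2$, and note that $q^{1/4-a}=o(\sqrt{q/{\cal I}})$. The disguise does not involve $\beta$ or $\lambda$. So by Theorem \ref{t.transfer} it suffices to prove both statements for arbitrary procedures in the Gaussian model. There $Z_i=r_i/\sqrt{\phi_i}$ are standard normal and independent of $\beta$ and the covariates. Let $\zeta_i=(Z_i^2-1)/2$.

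(a) Let $\ell$ be the log posterior density. Its gradient at the true $\beta$ is $\sum_i\zeta_ix_i-\lambda\beta$. Given the $Z_i$ this is $N\{0,(\lambda+\sum_i\zeta_i^2)I_q\}$, so its squared norm is $q{\cal I}\{1+o_p(1)\}$. Put $\nu=q^{-3/4}$ and $\beta^*=\beta+\nu(\beta-\tilde\beta)$. A change of variables, conditional on the data and $\tilde\beta$, shows that
$$
V=(1+\nu)^q\exp\{\ell(\beta^*)-\ell(\beta)\}
$$
has expectation 1. On the event in (a), $\|\beta^*-\beta\|\le\nu$, so that $\max_i|x_i\ts(\beta^*-\beta)|=o_p(1)$. With probability tending to one the Hessian of $\ell$ between $\beta$ and $\beta^*$ then has norm at most $\lambda+\max_iZ_i^2\,\|\sum_ix_ix_i\ts\|=O_p({\cal I}\log q)$. By Taylor's theorem, on that event,
$$
\log V\ge q\log(1+\nu)-\nu q\{1-\eta+o_p(1)\}-O_p(\nu^2q\log q)=\{\eta-o_p(1)\}q^{1/4}.
$$
Markov's inequality shows that the event has probability tending to zero.

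(b) We bound the Fisher information for $\theta=1/\lambda$ in two ways. It is at most $q/(2\theta^2)$, the information in $\beta$ itself. Also the prior density satisfies the heat equation $\partial\pi/\partial\theta=\frac12\sum_j\partial^2\pi/\partial\beta_j^2$. We can integrate by parts, since the Gaussian likelihood and its derivatives are bounded in $\beta$ when all $r_i\ne0$. This shows that the score for $\theta$ is half the posterior mean of
$$
\sum_{i\ne j}\zeta_i\zeta_j\,x_i\ts x_j+\sum_i(\zeta_i^2-Z_i^2/2)\|x_i\|^2 .
$$
Both $\zeta_i$ and $\zeta_i^2-Z_i^2/2$ have mean zero, so this variable has second moment $O(n^2q+nq^2)=O(n^2q)$, uniformly in $\theta$. By Jensen's inequality this also bounds the information. Hellinger distance is at most the integral of the square root of the information. The total variation distance between the two marginal laws is therefore
$$
O\left[\sqrt q\,\min\{|\log(\theta'/\theta)|,\ n|\theta'-\theta|\}\right]=o(1). \qedhere
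$$
\end{proof}

In particular, under Assumption 1 the exact marginal likelihood estimate cannot be approximated in polynomial time to within any fixed power of $q$, uniformly over these models. Given $K$, take $2a>c+b+1+2K$, and consider $\lambda=nq$ and $\lambda'=q^{2a}$. By Theorem \ref{t.exact}, an algorithm that came within a factor $q^K$ of $\hat\lambda$, with probability $2/3$ in both cases, would distinguish them. Theorem \ref{t.lower}(b) forbids this.

\subsection{Comparison with moment estimators}

The bounds in Theorem \ref{t.lower} are attained by estimators that use only squared residuals. With enough data these estimators become accurate enough to identify each observation's tooth, and the coefficient bound then ceases to hold. Neither fact needs Assumption 1.

\begin{theorem}\label{t.upper}
In model (\ref{model}) there are polynomial time estimators with the following properties.

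(a) $\tilde\theta=1/\lambda+O_p\{(1/\lambda+1/n)q^{-1/2}\}$.

(b) If $\lambda$ is given, $\|\tilde\beta-\beta\|^2=\{1+o_p(1)\}\,q/(\lambda+n/2)$.

(c) If $c>2a+1$, then $\|\check\beta-\beta\|^2\le q^{-2a-b+o(1)}\,q/n$ with probability tending to one.
\end{theorem}

\begin{proof}
Condition on $\beta$, with $\|\beta\|\le2$. Now let $Z_i=(y_i-1)/\sqrt{\phi_i}$. Given the covariates its second, fourth and eighth moments are $1$, $3+O(\phi_i)$ and $O(1+\phi_i^3)$. For a fixed $\gamma$ put $h=\beta-\gamma$ and
$$
\xi_i(\gamma)=x_i\{(y_i-1)^2/\phi_i(\gamma)-1\}=x_i(Z_i^2e^{x_i\ts h}-1).
$$
Then $\E\xi_i=he^{\|h\|^2/2}$. For $\|h\|\le2$, H\"older's inequality gives $\|\E\xi_i\xi_i\ts\|=O(1)$ and $\E\|\xi_i\|^4=O(q^2)$. If $h\to0$ then $\E\|\xi_i\|^2=\{2+o(1)\}q$.

(a) Average $\xi_i(0)$ separately over two halves of the data. The inner product of the averages is $\|\beta\|^2e^{\|\beta\|^2}+O_p(\|\beta\|/\sqrt n+\sqrt q/n)$. Apply the inverse of $u\mapsto ue^u$, which is 1-Lipschitz on $[0,\infty)$, to its positive part, and divide by $q$. The result follows because $\|\beta\|^2/q=\{1+O_p(q^{-1/2})\}/\lambda$.

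(b) The map $h\mapsto he^{\|h\|^2/2}$ is the gradient of a function with Hessian at least $I$, so it has a 1-Lipschitz inverse. Apply the inverse to the average of $\xi_i(0)$ over $n/\log q$ observations. This gives $\beta_1$ with $\|\beta_1-\beta\|^2=O_p(q\log q/n)$. Add the average of $\xi_i(\beta_1)$ over the other observations to get
$$
\beta_2=\beta+e+O(\|\beta_1-\beta\|^3)=\beta+e+o_p(\sqrt{q/n}),
$$
where $e$ is the centred average. Given $\beta_1$, $\|e\|^2$ has mean $\{2+o_p(1)\}q/n$ and variance $O_p(q^2/n^3+q/n^2)$, while $e\ts\beta=O_p(\|\beta\|/\sqrt n)$. Put $\tilde\beta=s\beta_2$ with $s=n/(2\lambda+n)$. Its squared error is $\{1+o_p(1)\}\{2s^2q/n+(1-s)^2q/\lambda\}$, which is the stated value.

(c) Compute $\beta_1$ as in (b), but from half of the data. Its error is $O_p(\sqrt{q/n})=O_p(q^{-a-\eta})$, where $\eta=(c-2a-1)/2>0$. With probability tending to one every observation in the other half has $|x_i\ts(\beta_1-\beta)|\le q^{-a-\eta+o(1)}$. By (\ref{typ}), rounding $v_i(\beta_1)$ to the nearest integer then recovers every $N_i$ in that half. Since $y_i=\epsilon\phi_iG_i$,
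$$
\log y_i-\log(\epsilon q^{-a})-o_i-\psi(N_i\alpha)=x_i\ts\beta+\{\log G_i-\psi(N_i\alpha)\},
$$
where $\psi$ is the digamma function. Given the covariates and the $N_i$, the errors in braces are independent, with mean zero and variance $\psi'(N_i\alpha)=q^{-2a-b+o(1)}$. Take $\check\beta$ to be the least squares estimate from this regression.
\end{proof}

\section{Beyond the small scale limit}

Model (\ref{model}) lets $p$ approach 1, and in practice this can be prevented by the choice of link function. Our first example shows that a bound such as $p\ge1.01$, or $p\ge1.1$, still leaves computation of $\hat\beta_\lambda$ hard for worst case data. Two teeth are enough for this.

\begin{theorem}\label{t.np}
Fix $p\in(1,7/6]$. There are constants $\phi_0,\lambda,\eta>0$ for which the following problem is NP-hard. Given $y_i\in\{0,1\}$ and $x_i\in\{-1,0,1\}^q$, for the Tweedie model with $\mu=1$ and $\phi_i=\phi_0\exp(x_i\ts\beta)$, find a $\beta$ at which $l(\beta)-\lambda\|\beta\|^2/2$ is within $\eta$ of its maximum.
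\end{theorem}

\begin{proof}
By (\ref{dens}), the second derivative of $\log f(1;\phi)$ with respect to $\log\phi$ is
$$
\{\text{var}(N\mid y=1)/\epsilon-v\}/\epsilon .
$$
As $v\to0$, $\E(N\mid y=1)\to1$. At $v=3/2$ this mean exceeds $3/2$, because $D(2,3/2)<D(1,3/2)$ and $s_2<s_1$ make $N=2$ more probable than $N=1$. So the mean equals $3/2$ at some $v<3/2$. The variance there is at least $1/4$, and $1/\epsilon\ge6$, so the second derivative is positive. Choose a rational $\phi_0$ at which it is positive, and let $v_0=1/\{(2-p)\phi_0\}$.

The function $R(t)=\log f(1;\phi_0e^t)+\log f(1;\phi_0e^{-t})$ is even and analytic, with $R''(0)>0$. It tends to $-\infty$ as $|t|\to\infty$, since $\Theta(v)$ is $O(v^{1/\epsilon})$ at zero and $O(\sqrt v)$ at infinity. So its maximizers form a finite symmetric set $\cal M$ not containing 0. Let $t_1$ be the least positive one. By analyticity there are constants $c_0,r>0$ with $\max R-R(t)\ge c_0\min\{1,\text{dist}(t,{\cal M})^r\}$.

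Finding a maximum cut is NP-hard in graphs of maximum degree 3 \citep{yann}. Take such a graph on $q$ vertices, and let $e_j$ be the unit coordinate vectors. For each vertex $j$ include $M=\lceil q^{2r+2}\rceil$ pairs of observations with $y=1$ and $x=\pm e_j$. For each edge $jk$ include one pair with $y=0$ and $x=\pm(e_j+e_k)$. The penalized log likelihood is
$$
M\sum_jR(\beta_j)-Q(\beta),\qquad Q(\beta)=\lambda\|\beta\|^2/2+2v_0\sum_{\text{edges }jk}\cosh(\beta_j+\beta_k)\ge0 .
$$
Take the constant $\lambda$ so large that, on ${\cal M}^q$, replacing any $\beta_j$ by $t_1\text{sign}(\beta_j)$ never increases $Q$. This is possible because degrees are bounded. On $\{\pm t_1\}^q$, $Q$ is a constant minus $2\eta$ times the size of the cut defined by the signs, where $\eta=v_0(\cosh2t_1-1)$.

Let $Q_0=O(q)$ be the minimum of $Q$ on ${\cal M}^q$. Any $\beta$ within $\eta$ of the optimum satisfies $M\sum_j\{\max R-R(\beta_j)\}+Q(\beta)\le Q_0+\eta$. For large $q$ each $\beta_j$ is therefore within $q^{-2}$ of $\cal M$, and rounding to ${\cal M}^q$ changes $Q$ by $O(1/q)$. Hence $Q\{t_1\text{sign}(\beta)\}<Q_0+2\eta$, so the signs of $\beta$ give a maximum cut.
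\end{proof}

The second example concerns integer responses, such as the egg counts modelled by \cite{wf}. It extends the observation of \cite{ds} about rounded data from the likelihood to its integral. Let $\log\mu_i$, $\log\phi_i$ and $\text{logit}(p_i-1)$ be linear in separate coefficient vectors, with any quadratic penalties. Suppose that $\log\phi_i$ has $q$ coefficients and no offset, that the last predictor has an unpenalized intercept $u$, and that $n_+\ge q$ of the counts are positive. Then the exact marginal likelihood is infinite for all values of the smoothing parameters.

To see this, restrict the scale coefficients to $[-e^{u/2},e^{u/2}]^q$ and the remaining coefficients other than $u$ to a bounded box, and let $u\to-\infty$. Each $p_i-1$ has order $e^u$ and $v_i=y_i+O(e^{u/2})$. The term $j=y_i$ in (\ref{dens}) then bounds the density of each positive count below by a multiple of $e^{-u/2}$. The probabilities of the zeros and the prior density stay bounded away from zero. So the integral is at least a multiple of $\int_{-\infty}^{u_0}e^{u(q-n_+)/2}{\rm d}u=\infty$, for some $u_0$. This particular divergence does not arise if the link keeps $p$ away from 1.

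\section{Discussion}

\cite{wf} showed that a smoothing parameter update can be written down for any regular likelihood. Subject to Assumption 1, neither that update nor any polynomial time refinement can be guaranteed to match exact marginal likelihood over the same range, or even over correctly specified Tweedie models with one ridge penalty. In model (\ref{model}) with $c<2a-b$, evaluating the exact Tweedie density and its derivatives gains nothing over moment estimators in polynomial time. This holds to first order for the coefficients, and up to a constant for the smoothing parameter.

The scope of the example should be kept in mind. It has many dense Gaussian covariates, an index tending to 1, and a scale so small that zeros are rare. The gap for the coefficients is present throughout $q\le\lambda\le q^{2a}$, including $\lambda=q$, where the covariates have an effect of order one on the log scale. The gap for the smoothing parameter opens only when $\lambda$ is much larger than $n$. Nothing here suggests that the local optimum reported for the mackerel data is a poor description of those data.

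Finally, some questions remain. We have not located the end of the hard regime within $2a-b\le c\le2a+1$. Nor do we know whether a comparable gap occurs, for data drawn from the model, when $p$ is fixed or when the scale is a spline in a few covariates. In the last case each observation involves only a few local basis functions, and it may be possible to identify the teeth one region at a time.

\begin{thebibliography}{99}

\bibitem[Bruna et al.(2021)]{brst}
Bruna, J., O. Regev, M. J. Song and Y. Tang (2021). Continuous LWE. {\em Proceedings of the 53rd ACM Symposium on Theory of Computing}, 694--707.

\bibitem[Diakonikolas et al.(2025)]{dgklp}
Diakonikolas, I., C. Gao, D. M. Kane, J. Lafferty and A. Pensia (2025). Information-computation tradeoffs for noiseless linear regression with oblivious contamination. {\em Advances in Neural Information Processing Systems 38}.

\bibitem[Dunn and Smyth(2005)]{ds}
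Dunn, P. K. and G. K. Smyth (2005). Series evaluation of Tweedie exponential dispersion model densities. {\em Statistics and Computing 15}, 267--280.

\bibitem[Gill and Levit(1995)]{gl}
Gill, R. D. and B. Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cram\'er-Rao bound. {\em Bernoulli 1}, 59--79.

\bibitem[Gupte et al.(2022)]{gvv}
Gupte, A., N. Vafa and V. Vaikuntanathan (2022). Continuous LWE is as hard as LWE \& applications to learning Gaussian mixtures. {\em Proceedings of the 63rd IEEE Symposium on Foundations of Computer Science}.

\bibitem[Krause et al.(2026)]{krause}
Krause, J., J. P. Borst and J. van Rij (2026). Structured secant methods to select smoothing parameters for general smooth models. arXiv:2606.26804.

\bibitem[Nelder and Pregibon(1987)]{np}
Nelder, J. A. and D. Pregibon (1987). An extended quasi-likelihood function. {\em Biometrika 74}, 221--232.

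\bibitem[Smyth and J{\o}rgensen(2002)]{sj}
Smyth, G. K. and B. J{\o}rgensen (2002). Fitting Tweedie's compound Poisson model to insurance claims data: dispersion modelling. {\em ASTIN Bulletin 32}, 143--157.

\bibitem[Song et al.(2021)]{szb}
Song, M. J., I. Zadik and J. Bruna (2021). On the cryptographic hardness of learning single periodic neurons. {\em Advances in Neural Information Processing Systems 34}.

\bibitem[Vapnik and Chervonenkis(1971)]{vc}
Vapnik, V. N. and A. Y. Chervonenkis (1971). On the uniform convergence of relative frequencies of events to their probabilities. {\em Theory of Probability and its Applications 16}, 264--280.

\bibitem[Wood and Fasiolo(2017)]{wf}
Wood, S. N. and M. Fasiolo (2017). A generalized Fellner-Schall method for smoothing parameter optimization with application to Tweedie location, scale and shape models. {\em Biometrics 73}, 1071--1081. Preprint arXiv:1606.04802 (2016).

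\bibitem[Wood et al.(2016)]{wps}
Wood, S. N., N. Pya and B. S\"afken (2016). Smoothing parameter and model selection for general smooth models. {\em Journal of the American Statistical Association 111}, 1548--1563.

\bibitem[Yannakakis(1978)]{yann}
Yannakakis, M. (1978). Node- and edge-deletion NP-complete problems. {\em Proceedings of the 10th ACM Symposium on Theory of Computing}, 253--264.

\end{thebibliography}

\end{document}
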